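# THE WORST-CASE SELECTION BIAS OF THE QUEST CLASSIFICATION TREE

Claude

*Autonomous unpublished manuscript*

*Abstract:* The QUEST algorithm chooses split variables by Bonferroni-corrected tests and is commonly regarded as unbiased. This article finds how large its bias can be. Consider a node with $N$ cases, a fixed number of classes with smallest limiting proportion $p>0$, and $K$ independent noise predictors, where $K\to\infty$ and $\log K=o(N)$. If all predictors but one are normal, the worst-case probability of selecting the remaining one is $K^{-p(1-p)+o(1)}$ instead of $1/K$. The worst case is taken over all ordered and categorical distributions, which may depend on $N$, and nearly fair coins attain the exponent. The proof gives the exact worst-case exponents of the ANOVA and Levene tests at vanishing levels. It also gives a bound for the chi-square test that covers arbitrarily sparse tables. The exponent in that bound is exact for equal classes, and for two classes with $p\le 1/20$.

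*Key words and phrases:* Decision trees, Levene's test, moderate deviations, selection bias, sparse contingency tables.

## 1. Introduction

The variables that appear in a classification tree are usually read as the ones that matter. This reading requires that the algorithm have no preference among predictors unrelated to the class. If $K$ such predictors are mutually independent, each should be chosen with probability $1/K$.

Exhaustive search, as in CART (Breiman, Friedman, Olshen and Stone (1984)), fails this requirement because it favors variables with many possible splits; see Li and Melikechi (2026) for a recent analysis. The QUEST algorithm of Loh and Shih (1997) uses significance tests instead. It first applies analysis of variance (ANOVA) to the ordered variables and Pearson's test to the categorical ones. If nothing is significant, it applies the test of Levene (1960). Loh and Shih noted that the rule is not exactly unbiased, but argued that its Bonferroni correction makes the bias negligible. Their null simulations, with two predictors and equal classes, support this. Later methods use bootstrap calibration (Kim and Loh (2001)) or permutation tests (Hothorn, Hornik and Zeileis (2006)), and QUEST is still grouped with them as a method that avoids the bias (Loh (2009)).

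An example shows what can happen with more predictors. Take a large sample with class proportions 0.1 and 0.9. Let 99 predictors be normal noise, and let the hundredth be a fair coin toss entered as an ordered variable. At level $\alpha=0.05$, QUEST chooses the coin with limiting probability at least 0.14, fourteen times its share (Section 4.2).

How large can the bias be? The existing theory of the three tests leaves two difficulties.

1. *Uniformity in the distribution.* Miller (1968) and Carroll and Schneider (1985) showed that Levene's test can have the wrong limiting level for skewed data; see Gastwirth, Gel and Miao (2009). Those results fix the distribution and the level. Here the level is of order $1/K$, and the least favorable distributions that we find change with $N$. Efron (1969) obtained distribution-free bounds for Student's statistic under symmetry by conditioning on the data. We condition in a similar way, but Levene's statistic remains nonlinear in the class labels.
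2. *Uniformity in the number of categories.* Small expected counts change the variance of Pearson's statistic (Haldane (1937)), and moderate deviation results such as those of Kallenberg (1985) restrict the cells. Rare binary predictors are also known to inflate score tests when the classes are unbalanced (Dey, Schmidt, Abecasis and Lee (2017)). We need a bound that covers all tables at once.

This paper resolves both difficulties far enough to give the exact exponent of the worst-case bias against normal competitors. Section 2 states the results and reduces the selection problem to the levels of the tests. Section 3 gives exponential bounds for permuted labels. Sections 4 and 5 treat ordered and categorical variables, and Section 6 concludes.

We work at a single node with $N$ cases and fixed class labels. There are $J\ge2$ classes, of sizes $N_j$. Put $d=J-1$, $\pi_j=N_j/N$ and $\pi_*=\min_j\pi_j$. Throughout,

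$$N\to\infty,\qquad J\text{ is fixed},\qquad \pi_j\to p_j>0. \tag{1}$$

Let $p=\min_jp_j$ and define

$$g=p(1-p),\qquad \gamma=\gamma(p)=\frac{2p(1-p)}{1-2p}\log\frac{1-p}{p},\qquad V=\sum_jp_j^{-1}-J^2,$$

with $\gamma(1/2)=1$. Since $\gamma=(1-v^2)v^{-1}\operatorname{artanh}v$ for $v=1-2p$, we have

$$g<p\le 2g\le\gamma/2\le 1/2. \tag{2}$$

Moreover, $\gamma=1$ only for two equal classes.

The mean, variance and standard deviation of a function on $\{1,\ldots,J\}$ under $\pi$ are written $E_\pi$, $\mathrm{Var}_\pi$ and $\mathrm{sd}_\pi$. A data vector $z\in\mathbb R^N$ has mean $\bar z$, class means $\bar z^{(j)}$ and standard deviation $\sigma(z)$, with divisor $N$. We set

$$B^2(z)=\sum_j\pi_j(\bar z^{(j)}-\bar z)^2=\sum_{j<k}\pi_j\pi_k(\bar z^{(j)}-\bar z^{(k)})^2,\qquad Q(z)=\frac{NB^2(z)}{\sigma^2(z)},$$

with $Q(z)=0$ for constant $z$. Products of vectors are taken coordinatewise.

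## 2. Variable Selection

### 2.1. The rule and its bias

The ANOVA statistic of a predictor $x$ is $(N-J)Q(x)/[d\{N-Q(x)\}]$, and it is referred to the $F_{d,N-J}$ distribution. Levene's test does the same with $z$ in place of $x$, where $z_i=|x_i-\bar x^{(j)}|$ for a case $i$ in class $j$. For a categorical predictor with $M$ observed categories, Pearson's statistic is referred to $\chi^2_{d(M-1)}$. A constant predictor has P-value 1. The rule of Loh and Shih (1997, Algorithm 3) is the following.

**Algorithm 1.** *Fix $\alpha\in(0,1)$, and suppose that $K_1$ of the $K$ predictors are ordered.*

1. *(Stage I) Compute the ANOVA or Pearson P-value of each predictor. If the smallest is below $\alpha/K$, choose its predictor.*
2. *(Stage II) Otherwise compute the Levene P-value of each ordered predictor. If the smallest is below $\alpha/(K+K_1)$, choose its predictor.*
3. *Otherwise choose the predictor with the smallest Stage I P-value.*

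Let the predictors be mutually independent, each being an i.i.d. sample unrelated to the labels. The last $K-m$ are normal. The first $m\ge1$ may have any distributions, ordered or categorical, with any finite number of categories. Let $R_N$ be the supremum, over these distributions, of the probability that one of the first $m$ is chosen. For an unbiased rule this would be $m/K$.

**Theorem 1.** *Assume (1), $K\to\infty$, $\log K=o(N)$ and $m=K^{\beta+o(1)}$ with $0\le\beta<1$.*

(a) *If $\beta\le g$, then $R_N=K^{\beta-g+o(1)}$. In particular, $R_N=K^{-p(1-p)+o(1)}$ when $m=1$.*

(b) *If $\beta>g$, then $\liminf R_N\ge e^{-\alpha}$. If $g<\beta<p$, then $R_N\to e^{-\alpha}$.*

(c) *If $\beta>\gamma$, then $R_N\to1$.*

Thus about $K^{p(1-p)}$ noise variables, a vanishing fraction of the total, are needed and suffice to capture the split.

Exhaustive search has no bias in this direction when the first $m$ predictors are ordered and ties are broken at random. Each such predictor is a monotone function of a normal variable, and replacing it by that variable only adds candidate splits. By symmetry, the first $m$ are then chosen with probability at most $m/K$.

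### 2.2. Levels of the three tests

Let $\Psi_A(u)$ and $\Psi_L(u)$ be the suprema, over all distributions on the line, of the null probabilities that the ANOVA and Levene P-values are at most $u$. Define $\Psi_C(u)$ likewise for Pearson's test, over all categorical distributions. Each supremum is taken at sample size $N$, before any limit. We assume

$$u\to0,\qquad \ell:=\log(1/u)=o(N). \tag{3}$$

**Theorem 2.** *Under (1) and (3),*

$$\Psi_A(u)=u^{\gamma+o(1)},\qquad \Psi_L(u)=u^{g+o(1)}.$$

*For a normal predictor, the Levene P-value is at most $u$ with probability at most $u^{1+o(1)}$.*

**Theorem 3.** *Under (1) and (3), with $2d/V=\infty$ if $V=0$,*

$$u^{\min\{\gamma,\;2d/V\}+o(1)}\le\Psi_C(u)\le u^{\max\{p,\;2d\gamma/(2d+V)\}+o(1)}.$$

*Furthermore:*

(a) *If all the $p_j$ are equal, then $\Psi_C(u)=u^{\gamma+o(1)}$.*

(b) *If $J=2$ and $p\le1/20$, then $\Psi_C(u)=u^{2g/(1-2p)^2+o(1)}$.*

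(c) *If the supremum is restricted to at most $M_0$ categories, with $M_0\ge2$ fixed, it equals $u^{\gamma+o(1)}$ for all class proportions.*

### 2.3. From levels to selection probabilities

**Proof of Theorem 1.** Fix a small $\epsilon>0$ and put $u_\pm=K^{-1\pm\epsilon}$. The Stage I P-values of the normal predictors are independent and uniform. For large $N$, they all exceed $u_+$ with probability at most $\exp(-K^\epsilon/2)$. Outside this event, the chosen predictor has a P-value at most $u_+$ in one of the stages. Hence

$$R_N\le m\{\Psi_A(u_+)+\Psi_L(u_+)+\Psi_C(u_+)\}+e^{-K^\epsilon/2}\le K^{\beta-g(1-\epsilon)+o(1)}$$

by (2) and Theorems 2 and 3.

Let $\mathcal E$ be the event that no normal predictor has a Stage I P-value below $\alpha/K$ or a Levene P-value at most $u_-$. The last part of Theorem 2 gives $P(\mathcal E)\to e^{-\alpha}$. If $\mathcal E$ occurs and one of the first $m$ predictors has any P-value at most $u_-$, then one of the first $m$ is chosen. By independence,

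$$R_N\ge P(\mathcal E)\,[1-\{1-\Psi_L(u_-)\}^m].$$

Letting $\epsilon\downarrow0$ proves (a) and the first part of (b).

If $\beta<p$, then with probability tending to one none of the first $m$ predictors is significant in Stage I. Some normal predictor is significant with probability tending to $1-e^{-\alpha}$. This completes (b).

If $\beta>\gamma(1+\epsilon)$, then $m\Psi_A(u_-)\to\infty$. For suitable distributions, with probability tending to one, some of the first $m$ predictors and none of the others have Stage I P-values at most $u_-$. This proves (c). $\square$

The same argument separates the contributions of the tests.

**Corollary.** *Take $m=1$ in Theorem 1.*

(a) *If the first predictor is required to be categorical, its worst-case selection probability is $K^{-c+o(1)}$ in each of the cases (a)–(c) of Theorem 3, where $c$ is the exponent given there.*

(b) *If it is required to be ordered and the Stage II threshold is changed to $K^{-a}$, with $a>1$ fixed, the probability is $K^{-\min(ag,\gamma)+o(1)}$. If Stage II is omitted, it is $K^{-\gamma+o(1)}$.*

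**Proof.** For (a), use only $\Psi_C$ in both bounds above. For (b), use $\Psi_A(u_+)+\Psi_L(K^{-a})$ in the upper bound and $\max\{\Psi_A(u_-),\Psi_L(K^{-a-\epsilon})\}$ in the lower bound. Drop $\Psi_L$ if Stage II is omitted. $\square$

Table 1 lists some values. Its last two rows show that, with a rare class, allowing many categories makes the worst-case bias polynomially larger.

Table 1. Exponent $c$ in the worst-case selection probability $K^{-c+o(1)}$ of one predictor among normal ones. An unbiased rule has $c=1$.

| Classes | Any predictor | Categorical, bounded number of categories | Any categorical predictor |
|---|---|---|---|
| 2 equal | 0.250 | 1 | 1 |
| 3 equal | 0.222 | 0.924 | 0.924 |
| 5 equal | 0.160 | 0.739 | 0.739 |
| 2, $p=0.05$ | 0.048 | 0.311 | 0.117 |
| 2, $p=0.01$ | 0.010 | 0.093 | 0.021 |

## 3. Permuted Class Labels

Randomly permuting the labels does not change the null distribution of any of the statistics. For upper bounds we may therefore fix the data and let the labels $\omega_1,\ldots,\omega_N$ be a uniformly random arrangement with counts $N_j$.

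Put $\Lambda(f)=\log E_\pi e^f$. Let $H$ be the $d$-dimensional space of functions on $\{1,\ldots,J\}$ with $E_\pi f=0$, with norm $|f|^2=E_\pi f^2$. We first compare permuted labels with independent ones.

**Lemma 1.** *There is a constant $C$ such that, for large $N$ and all functions $f_1,\ldots,f_N$,*

$$E\exp\Big\{\sum_if_i(\omega_i)\Big\}\le C\exp\Big\{\sum_i\Lambda(f_i)+\varepsilon_N\sum_i\mathrm{Var}_\pi f_i\Big\},\qquad \varepsilon_N=\frac{C\log N}{N}.$$

**Proof.** Under $P_0$, let the labels be independent with law $\pi$. Under $P_1$, let them be independent with probabilities $\pi_j\exp\{f_i(j)-\Lambda(f_i)\}$. Let $\mathcal A$ be the event that the counts are $N_1,\ldots,N_J$. The left side equals

$$\exp\Big\{\sum_i\Lambda(f_i)\Big\}P_1(\mathcal A)/P_0(\mathcal A).$$

Stirling's formula gives $1/P_0(\mathcal A)=O(N^{d/2})$. This suffices if $\sum_i\mathrm{Var}_\pi f_i>\pi_*N/4$.

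Otherwise at least $N/2$ of the $f_i$ have range at most 1, because the squared range of $f$ is at most $2\,\mathrm{Var}_\pi f/\pi_*$. Under $P_1$, each corresponding label has a mixture distribution that gives weight $e^{-1}$ to $\pi$. Except with exponentially small probability, at least $N/10$ labels are drawn from this component. Condition on which labels these are and on the values of the rest. The largest atom of a multinomial$(n,\pi)$ distribution is $O(n^{-d/2})$, so $P_1(\mathcal A)=O(N^{-d/2})$. $\square$

**Lemma 2.** *For every positive probability vector $\pi$ and every $f\in H$, $\Lambda(f)\le|f|^2/\{2\gamma(\pi_*)\}$.*

**Proof.** Applying Cauchy–Schwarz to the covariance of $f$ with the indicator of a class gives $f\le b:=|f|\{(1-\pi_*)/\pi_*\}^{1/2}$. Among variables $Y\le b$ with mean zero and given variance, $Ee^Y$ is maximized by the two-point law with an atom at $b$ (Bennett's lemma; see Hoeffding (1963), Lemma 2). Here that is the law of $\lambda(I-\pi_*)$, where $I$ is Bernoulli$(\pi_*)$ and $\lambda^2=|f|^2/\{\pi_*(1-\pi_*)\}$. Now apply the inequality

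$$\log Ee^{\lambda(I-\pi_*)}\le\frac{(1-2\pi_*)\lambda^2}{4\log\{(1-\pi_*)/\pi_*\}}$$

of Kearns and Saul (1998), proved in Berend and Kontorovich (2013). Its right side is read as $\lambda^2/8$ at $\pi_*=1/2$. $\square$

**Lemma 3.** *Let $t\to\infty$ with $t=o(N)$. The vectors below are nonrandom but may depend on $N$.*

(a) *If $k$ is fixed and $h_1,\ldots,h_k$ have sample mean zero, unit variance and zero correlations, then*

$$P\Big\{\sum_lQ(h_l)\ge t\Big\}\le e^{-(\gamma+o(1))t/2}.$$

(b) *If $s\in\{-1,1\}^N$, $\bar s\to0$, and $r$ sums to zero on each of the sets $\{s=1\}$ and $\{s=-1\}$, then*

$$P\{Q(s)+\gamma Q(r)\ge t\}\le e^{-(1+o(1))t/2}.$$

**Proof.** The square root of $\sum_lQ(h_l)$ is the maximum of

$$W_\theta=N^{-1/2}\sum_i\sum_lh_{li}\theta_l(\omega_i)$$

over unit vectors $\theta\in H^k$. Restricting $\theta$ to a net whose size does not depend on $N$ loses only a factor $1-\epsilon$. Lemmas 1 and 2 give $Ee^{\lambda W_\theta}\le C\exp\{(1+o(1))\lambda^2/(2\gamma)\}$. Chernoff's bound and a union bound prove (a).

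For (b), let $\tilde s$ and $\tilde r$ be the standardized vectors, with $\tilde r=0$ if $r=0$. By the same net argument, it suffices to show that $\sum_i\Lambda(f_i)\le(1+o(1))\lambda^2/2$ when $\lambda=O(\sqrt t)$ and

$$f_i=\lambda N^{-1/2}(\tilde s_i\theta_1+\sqrt\gamma\,\tilde r_i\theta_2),\qquad|\theta_1|^2+|\theta_2|^2=1.$$

The first term of $f_i$ tends to zero uniformly, so its log moment generating functions sum to $(1+o(1))\lambda^2|\theta_1|^2/2$. Tilting $\pi$ by this term gives one of two laws $\pi^\pm=\pi(1+o(1))$, according to the sign $s_i$. Apply Lemma 2 under $\pi^\pm$ to the second term, after centering it. The centering constants sum to zero on each sign group. What remains is at most $(1+o(1))\lambda^2|\theta_2|^2/2$. $\square$

For lower bounds we use Kolmogorov's exponential inequalities (Stout (1974), Theorem 5.2.2) in the following form. If $T$ is a sum of independent, centered, uniformly bounded variables with total variance $v^2$, then

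$$\log P(T>xv)=-(1+o(1))x^2/2\qquad\text{when }x\to\infty\text{ and }x=o(v). \tag{4}$$

## 4. Ordered Variables

This section proves Theorem 2. For normal data, $Q(x)/N$ has a beta distribution. The density of $Q(x)$ at $y$ is therefore within constant factors of $y^{d/2-1}(1-y/N)^{(N-J)/2-1}$. Under (3), the level $u$ critical value of $Q$ is thus $t=(2+o(1))\ell$. Put $\delta=(t/N)^{1/2}$, which tends to zero.

### 4.1. The ANOVA test

Lemma 3(a) gives $\Psi_A(u)\le u^{\gamma+o(1)}$. If $p=1/2$, a fair $\pm1$ coin gives the matching bound by (4), because $Q(x)\ge N\pi_1\pi_2(\bar x^{(1)}-\bar x^{(2)})^2$.

Suppose that $p=p_1<1/2$. Let $x_i$ be Bernoulli$(\lambda t/N)$ with $\lambda=(1+\epsilon)g/(1-2p)^2$. If class $j$ contains $k_j$ ones and $k=\sum_jk_j$, then

$$Q(x)=(1-k/N)^{-1}\sum_j\frac{(k_j-\pi_jk)^2}{\pi_jk}.$$

Put $q_1=1-p$ and $q_j=pp_j/(1-p)$ for $j>1$. On the event that $k_j=\lfloor\lambda tq_j\rfloor$ for all $j$, we have $Q(x)=(1+\epsilon+o(1))t$. By Stirling's formula, the logarithm of the probability of this event is

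$$-\lambda t\sum_jq_j\log(q_j/p_j)+o(t)=-(1+\epsilon)\gamma t/2+o(t).$$

Hence $\Psi_A(u)=u^{\gamma+o(1)}$.

### 4.2. Levene's test: nearly fair coins

Let $x_i=\pm1$, with class means $a_j$. In class $j$, the absolute deviations have mean and mean square both equal to $1-a_j^2$. Therefore

$$Q(z)=\frac{N\,\mathrm{Var}_\pi(a^2)}{E_\pi a^2\,(1-E_\pi a^2)}. \tag{5}$$

Let $b$ take the value $b'$ on a class with $p_j=p$, and the value $b''\ne b'$ on the other classes. With moments taken under $(p_j)$,

$$\frac{\mathrm{Var}(b^2)}{Eb^2\;\mathrm{Var}\,b}=\frac{(b'+b'')^2}{pb'^2+(1-p)b''^2}.$$

The supremum of the right side is $p^{-1}+(1-p)^{-1}=1/g$. We can therefore choose and scale $b$ so that $\mathrm{Var}(b^2)/Eb^2=1+\epsilon$ and $\mathrm{Var}\,b\le(1+\epsilon)^2g$.

Give the coin the mean $\delta Eb$. By (5), $Q(z)>t$ for large $N$ whenever $a/\delta$ lies in a small fixed box centered at $b$. By (4) and the independence of the classes, this box has probability at least $\exp\{-t\,\mathrm{Var}(b)/2+o(t)\}$. Letting $\epsilon\downarrow0$ gives $\Psi_L(u)\ge u^{g+o(1)}$.

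Formula (5) also gives the example in Section 1. For a fair coin and two classes, $Q(z)$ converges in law to $W(\cos^2\phi-p)^2/g$, where $W\sim\chi^2_2$ and $\phi$ is an independent uniform angle. The limit exceeds $t$ with probability $E\exp[-gt/\{2(\cos^2\phi-p)^2\}]$. For $K=100$ and $\alpha=0.05$, the Stage II critical value is $t=13.41$, and at $p=0.1$ numerical integration gives 0.153. Independently, the limiting probability that no normal predictor is significant in either stage is at least 0.925. The product exceeds 0.14.

### 4.3. Two variance inequalities

To show that no distribution has a smaller exponent than the coins, we need two deterministic facts.

**Lemma 4.** (a) *If $\bar x=0$ and $s\in\{-1,1\}^N$, then $\sigma\{x(s-\bar s)\}\le2\sigma(xs)$.*

(b) *For every $a\in\mathbb R^J$, $\;\pi_*(1-\pi_*)\mathrm{Var}_\pi(a^2)\le E_\pi a^2\;\mathrm{Var}_\pi a$.*

**Proof.** (a) Let $q$ be the fraction of plus signs. We may assume $0<q<1$. The vector $x(s-\bar s)$ equals $2(1-q)xs$ on the plus group and $2qxs$ on the minus group. Thus each within-group variance is multiplied by at most 4.

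Since $\bar x=0$, the group means of $xs$ are $\mu/q$ and $\mu/(1-q)$ for some $\mu$. Their difference is $\mu(1-2q)/\{q(1-q)\}$. The corresponding difference for $x(s-\bar s)$ is exactly twice this, so the between-group variance is multiplied by 4.

(b) By scaling, assume $a=\mu+b$ with $E_\pi b=0$ and $E_\pi b^2=1$. Then

$$\mathrm{sd}_\pi(a^2)\le2|\mu|+\mathrm{sd}_\pi(b^2)\le(\mu^2+1)^{1/2}(3+E_\pi b^4)^{1/2}.$$

It remains to show that $3+E_\pi b^4\le1/\{\pi_*(1-\pi_*)\}$. For equal weights this is the known bound on sample kurtosis (Dalén (1987)).

At a maximizer of $E_\pi b^4$, the Lagrange conditions give $b_j^3=\lambda b_j+\lambda'$, with $\lambda=E_\pi b^4$. Hence $b$ takes two or three values. If it takes two, with weights $q$ and $1-q$, then $3+\lambda=1/\{q(1-q)\}$, which suffices. If it takes three, they are the roots of the cubic, and their squares sum to $2\lambda$. Then $\lambda\le1/(2\pi_*)$ and $\pi_*\le1/3$, and

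$$\frac1{\pi_*(1-\pi_*)}-3-\frac1{2\pi_*}=\frac{(1-2\pi_*)(1-3\pi_*)}{2\pi_*(1-\pi_*)}\ge0.\qquad\square$$

### 4.4. Levene's test: arbitrary data

Take any sequence of nonconstant data vectors, standardized so that $\bar x=0$ and $\sigma(x)=1$, and permute the labels. We show that

$$P\{Q(z)\ge t\}\le e^{-(g+o(1))t/2}. \tag{6}$$

Since the sequence is arbitrary, this gives $\Psi_L(u)\le u^{g+o(1)}$.

Events of probability $O(e^{-t})$ may be discarded. The order symbols below are uniform outside the discarded events. For any nonrandom vector $h$, Lemma 3(a) at threshold $3t/\gamma$ lets us assume

$$\bar h^{(j)}-\bar h=O(\delta\sigma(h))\qquad\text{for all }j. \tag{7}$$

In particular, $m_j:=\bar x^{(j)}=O(\delta)$. Let $y=|x|$ and $v=\sigma(y)$. By passing to subsequences, we may suppose that $v$ is bounded away from zero or tends to zero.

*Case 1: $v$ is bounded away from zero.* Since $|z_i-y_i|=O(\delta)$, we have $\sigma(z)=v+o(1)$.

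Let $F_j$ and $F$ be the class and pooled empirical distribution functions. We may assume $\sup|F_j-F|=O(\sqrt\delta)$. To see this, sort the data and take $O(\delta^{-1/2})$ equally spaced ranks. At each rank, Hoeffding's (1963) inequality for sampling without replacement bounds the probability of a deviation $\sqrt\delta$ by $2e^{-2N_j\delta}=2e^{-2\pi_jt/\delta}$. Monotonicity covers the other ranks.

Now $\bar z^{(j)}=\bar y^{(j)}+\int_0^{m_j}\{2F_j(b)-1\}\,db$. Hence

$$\bar z^{(j)}-\bar z^{(k)}=\bar y^{(j)}-\bar y^{(k)}+\tau_{jk}(m_j-m_k)+o(\delta), \tag{8}$$

where $\tau_{jk}$ is an average of values $2F(b)-1$ with $b=O(\delta)$.

For such a $b$, let $s_i=1$ if $x_i>b$ and $s_i=-1$ otherwise. Then $2F(b)-1=-\bar s$ and $|y_i-x_is_i|\le2|b|$. Lemma 4(a) gives $\sigma(y-\bar sx)\le2v+6|b|$. By convexity, $\sigma(y+\tau_{jk}x)\le2v+o(1)$.

Let the $h_l$ be a standardized orthogonal basis of the span of $x$ and $y-\bar y$. By (8) and Cauchy–Schwarz,

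$$|\bar z^{(j)}-\bar z^{(k)}|\le(2v+o(1))\Big\{\sum_l(\bar h_l^{(j)}-\bar h_l^{(k)})^2\Big\}^{1/2}+o(\delta).$$

The pairwise formula for $B^2$ shows that $Q(z)\ge t$ implies $\sum_lQ(h_l)\ge(1/4-o(1))t$. Lemma 3(a) and $\gamma/4\ge g$ give (6).

*Case 2: $v\to0$.* The data are now close to a coin, and the denominator of $Q(z)$ depends on the labels to first order. Let $s_i=1$ if $x_i>0$ and $s_i=-1$ otherwise. We have $\bar y^2=1-v^2$. Since $ys=x$ has mean zero, $|\bar s|\le v/\bar y\to0$.

Regress $y$ on a constant and $s$, and let $r$ be the residual, with $\rho=\sigma(r)$. It sums to zero on each sign group. The condition $\bar x=0$ forces the fit to have the form

$$y=A(1-\bar ss)+r,\qquad\text{so that}\qquad x=A(s-\bar s)+rs.$$

Here $A=\bar y/(1-\bar s^2)\to1$ and $v^2\le\rho^2+A^2\bar s^2$.

Let $a_j$ and $e_j$ be the class means of $s$ and $rs$. By (7), $a_j=o(1)$ and $e_j=O(\delta\rho)$. Define

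$$D^2=\rho^2+A^2E_\pi a^2.$$

Since $E_\pi a=\bar s$, we have $D\ge v$. Also $m_j=A(a_j-\bar s)+e_j$, so for $i$ in class $j$,

$$s_i(x_i-m_j)=A+z_i^\circ-e_js_i,\qquad z_i^\circ:=r_i-Aa_js_i.$$

The left side equals $z_i$ unless $x_i$ lies between 0 and $m_j$, and then the difference is $O(\delta)$. By Chebyshev's inequality for $y$, the fraction of such cases is $O(v^2)$. It follows that $z-A-z^\circ$ has root mean square $O(\delta D)$. Its class means are $O(\delta v^2)-e_ja_j=o(\delta D)$. If $D=0$, then $z$ is constant, so assume $D>0$.

The vector $z^\circ$ has mean $-AE_\pi a^2=o(D)$ and mean square

$$D^2-2A\sum_j\pi_ja_je_j=D^2(1+O(\delta)).$$

Thus $\sigma(z)=D(1+o(1))$. The class means of $z^\circ$ are $\bar r^{(j)}-Aa_j^2$. Using Lemma 4(b), the bound $N\,\mathrm{Var}_\pi a\le Q(s)$ and Cauchy–Schwarz,

$$\begin{aligned}\sqrt N\,B(z)&\le\rho\,Q(r)^{1/2}+(1+o(1))\,A\,(E_\pi a^2)^{1/2}\{Q(s)/g\}^{1/2}+o(D\sqrt t)\\&\le(1+o(1))\,D\,\{Q(r)+Q(s)/g\}^{1/2}+o(D\sqrt t).\end{aligned}$$

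The random factor $D$ cancels in $Q(z)$. Hence $Q(z)\ge t$ implies $Q(s)+gQ(r)\ge(g-o(1))t$. Since $g\le\gamma$, Lemma 3(b) gives (6).

### 4.5. Levene's test: normal data

Let the $x_i$ be standard normal, with distribution function $\Phi$, and let $\sigma_0^2=\mathrm{Var}|x_1|$. Outside an event of probability $O(e^{-t})$,

$$m_j=O(\delta),\qquad\sup|F_j-\Phi|=O(\delta),\qquad\sigma(y)=\sigma_0+o(1).$$

The second statement follows from the Dvoretzky–Kiefer–Wolfowitz inequality. The third follows from Gaussian concentration, because $\sigma(y)$ is an $N^{-1/2}$-Lipschitz function of $x$.

The integral formula preceding (8) now gives $\bar z^{(j)}=\bar y^{(j)}+O(\delta^2)$, and $\sigma(z)=\sigma_0+o(1)$. Thus $Q(z)\ge t$ implies $NB^2(y)/\sigma_0^2\ge(1-o(1))t$. For a unit vector $\theta\in H$ and $\lambda=O(\sqrt t)$, the log moment generating function of $N^{-1/2}\sum_i\theta(\omega_i)y_i/\sigma_0$ is $(1+o(1))\lambda^2/2$. The net argument of Lemma 3 gives the bound $e^{-(1+o(1))t/2}$. This completes the proof of Theorem 2.

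## 5. Categorical Variables

This section proves Theorem 3. Let $\xi(j)\in H$ be the function $k\mapsto\pi_j^{-1}1\{k=j\}-1$. Then $\langle f,\xi(j)\rangle=f(j)$ for $f\in H$. Also

$$|\xi(j)|^2=d+w(j),\qquad w(j)=\pi_j^{-1}-J,$$

where $w\in H$ and $V_N:=|w|^2\to V$.

Suppose that category $l$ has $n_l\ge1$ cases, and let $S_l$ be the sum of $\xi(\omega_i)$ over them. Pearson's statistic is

$$X^2=\sum_{l=1}^M|S_l|^2/n_l.$$

### 5.1. A single category

Lemma 2 alone would bound the mean of each term by $d/\gamma$ instead of $d$, and this error accumulates over many categories. The next lemma compares each term with a gamma variable that has the correct mean.

**Lemma 5.** *Let $S$ be the sum of $n\ge1$ independent copies of $\xi=\xi(\omega)$, where $\omega\sim\pi$. Then*

$$E\exp(\theta|S|^2/n)\le(1-2\theta/c)^{-cd/2},\qquad0\le\theta<c/2, \tag{9}$$

*in each of the following cases:*

(a) $c=\pi_*$;

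(b) $c=2d\gamma(\pi_*)/(2d+V_N)$;

(c) $J=2$, $V_N\ge16$ *and* $c=2/V_N$.

**Proof.** For (a) and (b), we show that for nonrandom $T\in H$ and $\tau=2a/c\in(0,1)$,

$$E\exp(a|T+\xi|^2)\le(1-\tau)^{-cd/2}\exp\{a|T|^2/(1-\tau)\}. \tag{10}$$

To deduce (9), apply (10) successively with $1/a_k=n/\theta-2k/c$, for $k=0,\ldots,n-1$. The factors $1-2a_k/c=a_k/a_{k+1}$ have product $1-2\theta/c$.

Put $f=2aT$. The logarithm of the left side of (10) is $a|T|^2+ad+\Lambda(f+aw)$. It is therefore enough to prove

$$\Lambda(f+aw)\le\frac{|f|^2}{2c}+\frac{cd}2\{-\log(1-\tau)-\tau\}. \tag{11}$$

(a) By convexity, $\Lambda(f+aw)\le\frac12\Lambda(2f)+\frac12\Lambda(2aw)$. Lemma 2 and $\gamma(\pi_*)\ge2\pi_*$ bound the first term by $|f|^2/(2c)$. For the second, note that $2aw\le\tau$. Also $V_N\le d/\pi_*$, because some $\pi_j$ is at least $1/J$. Since $(e^y-1-y)/y^2$ is increasing,

$$\Lambda(2aw)\le\pi_*^2V_N(e^\tau-1-\tau)\le cd\{-\log(1-\tau)-\tau\}.$$

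(b) Lemma 2 and Cauchy–Schwarz give

$$\Lambda(f+aw)\le\frac{(|f|+c\tau\sqrt{V_N}/2)^2}{2\gamma(\pi_*)}\le\Big(\frac{|f|^2}{2c}+\frac{cd\tau^2}4\Big)\frac{2c+cV_N/d}{2\gamma(\pi_*)}.$$

The last factor equals 1, and (11) follows.

(c) Here $\xi$ may be identified with a real two-valued variable with mean 0 and $\xi^2=1+\kappa\xi$, where $\kappa=\sqrt{V_N}\ge4$. Let $\mu(h)=E(\xi e^{h\xi})/Ee^{h\xi}$ and $a(h)=\mu(h)/h$, with $a(0)=1$. Then

$$0<a(h)\le1+\kappa^2/4,\qquad a(h)\le1+\kappa\mu(h)/2. \tag{12}$$

The first bound follows from $\mu'=1+\kappa\mu-\mu^2$. For the second, observe that $e^{h\xi}/Ee^{h\xi}=1+\mu(h)\xi$. Hence $a(h)$ is the logarithmic mean of the two values of this ratio, which is at most their arithmetic mean.

Let $E_\theta$ denote expectation after tilting by $\exp(\theta S^2/n)$, and put $\psi=E_\theta S^2/n$. This is the derivative of the logarithm of the left side of (9), so $\psi\ge1$ by convexity. Write $S=T+\xi_n$. Given $T$, the law of $\xi_n$ is tilted by $e^{h\xi_n}$, with $h=\theta(2T+\kappa)/n$. Exchangeability gives $\psi=E_\theta(S\xi_n)$. Therefore

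$$\psi-1=(\theta/n)E_\theta Y,\qquad n\psi=E_\theta U,$$

where

$$Y=a(h)(T+\kappa)(2T+\kappa),\qquad U=T^2+1+(2T+\kappa)\mu(h).$$

We claim that $E_\theta Y\le\kappa^2n\psi$. This gives $\psi\le1/(1-\theta\kappa^2)$, and integration in $\theta$ gives (9).

If $n=1$, then $T=0$ and the claim follows from (12). If $n\ge2$, then $n\psi\ge2$, so it suffices to prove the pointwise bound $Y\le\kappa^2(3U/4+1/2)$.

When $2T+\kappa\le0$, we have $a(h)\le1$, so $Y\le2T^2\le2U$ and the bound holds. When $2T+\kappa>0$, put $b=\max\{a(h)-1,0\}$. By (12), $0\le b\le\kappa^2/4$ and $\kappa\mu(h)\ge2b$. Hence

$$\kappa^2(3U/4+1/2)-Y\ge\kappa^2/4-3\kappa T+(3\kappa^2/4-2)T^2+b(\kappa^2/2-2T^2).$$

The right side is linear in $b$. Since $\kappa^2\ge16$, it is at least $\kappa^2/4-3\kappa T+10T^2$ at $b=0$, and at least $9\kappa^2/4-3\kappa T+2T^2$ at $b=\kappa^2/4$. Both quadratic forms are nonnegative. $\square$

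### 5.2. Arbitrary tables

Fix the categories of the cases, with $2\le M\le N$, and permute the labels. Let $c\le1$ be a constant from Lemma 5. If $Z_1,\ldots,Z_M$ are independent standard normal vectors in $H$, then

$$\exp(\theta_0X^2)=E_Z\exp\Big\{\sum_l(2\theta_0/n_l)^{1/2}\langle Z_l,S_l\rangle\Big\}.$$

Given the $Z_l$, Lemma 1 applies with $\sum_i\mathrm{Var}_\pi f_i=2\theta_0\sum_l|Z_l|^2$. It replaces the permuted labels by independent ones. Take $\theta_0=\theta/(1+4\theta\varepsilon_N)$ with $0\le\theta<c/2$. Integrating out the $Z_l$ and then using (9) gives

$$E\exp(\theta_0X^2)\le C(1+4\theta\varepsilon_N)^{dM/2}(1-2\theta/c)^{-cdM/2}. \tag{13}$$

Let $\nu=d(M-1)$, and let $x$ be the upper $u$ quantile of $\chi^2_\nu$. For small $u$ we have $x>\nu$, uniformly in $\nu$. Laurent and Massart (2000, Lemma 1) show that

$$P\{\chi^2_\nu\ge\nu+2\sqrt{\nu\ell}+2\ell\}\le e^{-\ell}, \tag{14}$$

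so $x-\nu\le2\sqrt{\nu\ell}+2\ell$.

Put $I(x)=\{x-\nu-\nu\log(x/\nu)\}/2$. Apply Markov's inequality to (13) with $2\theta/c=1-\nu/x$. Since $dM=\nu+d\le2\nu$ and $\nu=O(N)$,

$$\log P(X^2\ge x)\le-cI(x)+\log C+\tfrac d2\log(x/\nu)+3\varepsilon_N(x-\nu)=-cI(x)+o(\ell).$$

It remains to compare $I(x)$ with $\ell$. By Stirling's formula, the $\chi^2_\nu$ density at $y$ is at least an absolute constant times $\sqrt\nu\,y^{-1}e^{-I(y)}$. Let $h=x/(x-\nu+\sqrt\nu)$. Then $h\le\sqrt\nu$, and $I$ increases by at most $1/2$ on $[x,x+h]$. Integrating over this interval gives, for an absolute constant $c_0>0$,

$$u\ge\frac{c_0\sqrt\nu}{x-\nu+\sqrt\nu}\,e^{-I(x)}\ge\frac{c_0\,e^{-I(x)}}{1+2\sqrt\ell+2\ell}.$$

Thus $I(x)\ge\ell-O(\log\ell)$, and $\Psi_C(u)\le u^{c+o(1)}$.

Parts (a) and (b) of Lemma 5 give the general upper bound in Theorem 3. If $J=2$ and $p\le1/20$, then $V=(1-2p)^2/g>16$, and part (c) gives the upper bound in Theorem 3(b).

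### 5.3. Few categories and many singletons

By Parseval's identity, $X^2=\sum_{l<M}Q(h_l)$, where the $h_l$ are a standardized orthogonal basis of the centered functions of the category. If $M\le M_0$, the critical value is $(2+o(1))\ell$, and Lemma 3(a) gives the upper bound $u^{\gamma+o(1)}$. The binary examples of Section 4.1 attain it. This proves Theorem 3(c), and shows that $\Psi_C(u)\ge u^{\gamma+o(1)}$.

Now suppose $V>0$, and put $\eta=(\ell/N)^{1/2}$. Give one category probability $1-\eta$, and divide the rest equally among $2N^2$ other categories. Let $k_j$ be the number of class $j$ cases outside the large category, and let $k=\sum_jk_j$. Given the $k_j$, these cases fall in distinct categories with probability at least $1/2$. When they do and $k<N$, we have $\nu=dk$ and

$$X^2-\nu\ge\sum_jk_jw(j).$$

The right side is a sum of independent bounded variables, with mean zero and variance $N\eta(1-\eta)V_N$. Since $\ell=o(N\eta)$, (4) shows that it exceeds $2(1+\epsilon)(dN\eta\ell)^{1/2}$ with probability

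$$\exp\{-(1+\epsilon)^2(2d/V)\ell+o(\ell)\}.$$

The event $k>(1+\epsilon)N\eta$ has probability exponentially small in $N\eta$, which is negligible in comparison. Outside it, the stated excess implies $X^2\ge\nu+2\sqrt{\nu\ell}+2\ell$ for large $N$. By (14), the P-value is then at most $u$.

Letting $\epsilon\downarrow0$ gives $\Psi_C(u)\ge u^{2d/V+o(1)}$. This proves the general lower bound and part (b). Part (a) follows because $V=0$ for equal classes. The proof of Theorem 3 is complete.

## 6. Conclusion

A Bonferroni correction controls selection only if the P-values are accurate at levels of order $1/K$. In the worst case they are wrong there by a power of $K$. Against normal competitors, the exponent of the selection probability is exactly $p(1-p)$, and it is due to Stage II.

With two equal classes, lowering the Stage II threshold to $K^{-4}$ reduces the worst-case probability to $K^{-1+o(1)}$, for ordered and categorical predictors alike. With any other class proportions, no change to Stage II can do this, because Stage I alone has exponent at most $\gamma<1$. The P-values themselves must then be changed.

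The results concern one node, independent predictors and a fixed number of classes, and they identify exponents but not constants. For categorical predictors with unrestricted numbers of categories, the exact exponent has been found only in cases (a) and (b) of Theorem 3. In the other cases we have only the stated bounds. These suffice for Theorem 1, which holds for all positive class proportions.
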